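# A Short Proof of the Regret Bound for Online Episodic Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno, Eldowa, Gaillard, Brégère and Oudjane (2025) showed that their algorithm Bonus O-MD-CURL has regret $\tilde O(LN^3|\mathcal X|^{3/2}\sqrt{|\mathcal A|T})$ against adversarial convex objectives in an episodic Markov decision process with unknown transitions. Their proof rests on an analysis of mirror descent over varying constraint sets. We prove the same theorem, for the same algorithm, without that analysis. Each update satisfies the one-step inequality of exponential weights, with trajectories in the role of experts. An explicit bounded potential then makes these inequalities telescope. The proof gives explicit constants, and the only concentration results it quotes are Hoeffding's lemma and the Azuma–Hoeffding inequality.

## 1. Introduction

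In episodic reinforcement learning (RL), a policy $\pi$ acts for $N$ steps in a Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$ and transition kernel $p$. Its loss is a linear function of the state-action distributions $\mu^{\pi,p}$ that it induces. Concave utility RL (CURL), also called convex RL, allows this function to be convex. In the online problem, the objective changes arbitrarily over $T$ episodes and $p$ must be learned from the observed trajectories.

The main theorem of Moreno et al. (2025, Thm. 3.2) gives $\tilde O(\sqrt T)$ regret for this problem under full-information feedback. Their algorithm subtracts an exploration bonus from the gradient and takes a mirror descent step in the estimated MDP. Since the estimate changes after every episode, so does the constraint set. Dealing with this is the hardest part of their proof.

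**Contribution.** We replace that part with three elementary facts.

1. The optimal value of an update can be computed exactly along *any* policy, and Jensen's inequality bounds it from below (Lem. 2.1).
2. The error term that results is at most the increment of the potential $\log(1+t|\mathcal A|\pi^t)$ (Eq. (7)).
3. Updating the model and smoothing the policy are both running averages. Hence every trajectory keeps a $(1-\varepsilon_t)$ fraction of its probability, with $\sum_t\varepsilon_t$ logarithmic in $T$ (Eq. (8)).

We obtain the original rate under the original assumptions, with failure probability $3\delta$ in place of $6\delta$. No lemma of the original paper is assumed. Table 1 compares the two arguments.

*Table 1. Ingredients of the two proofs. The middle column uses the numbering of arXiv:2505.07303.*

| Step | Moreno et al. (2025) | This paper |
|---|---|---|
| One update | Bregman representation and strong convexity (both imported), optimality conditions, three-point identity, Young's inequality | Jensen's inequality and Hoeffding's lemma applied to the closed form |
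| Summing over episodes | Five separate sums and a gradient bound for the regularizer | One telescoping sum |
| Model changes and smoothing | Four perturbation lemmas (A.3–A.6) | Pointwise comparison of trajectory probabilities |
| Estimation error and bonuses | Two martingale lemmas (A.1, A.2) | One martingale |

### 1.1 Related Work

**Online CURL.** The update and its closed form come from Moreno et al. (2024). They also identify its regularizer with a relative entropy between trajectory laws, and analyze varying constraint sets under a structural assumption on the dynamics. Moreno et al. (2025) remove that assumption by adding bonuses. We keep their ideas of evaluating the comparator in the slowly changing estimated MDP and cancelling its model error with the bonus. To our knowledge, theirs is the only earlier proof of the theorem. The extension to terminal constraints by Moreno et al. (2026) also uses a Bregman analysis.

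**RL approaches.** The link between conditional-entropy regularization and soft Bellman equations is well known (Neu et al., 2017). The argument closest to ours is that of Moulin and Neu (2023), who compare both the learner and the comparator with a soft value. They treat a fixed reward in a discounted MDP, and truncate value functions so that the comparator can stay in the true MDP. The algorithm studied here has no truncation. Other algorithms have better dependence on $|\mathcal X|$. Rosenberg and Mansour (2019) handle convex criteria by solving a convex program over a confidence set. Tiapkin et al. (2025) handle oblivious linear losses by freezing the model within epochs and restarting. Neither result covers Bonus O-MD-CURL.

**Prediction with expert advice.** Our proof is modelled on the textbook analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006, Ch. 2). The smoothing step is Fixed Share (Herbster and Warmuth, 1998). Our potential expresses its known logarithmic regret on intervals at mixing rate $1/t$ (Adamskiy et al., 2016). Charging a moving comparator by its total variation appears in Cesa-Bianchi et al. (2012).

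## 2. Problem Formulation

### 2.1 Setting

Write $S=|\mathcal X|$, $A=|\mathcal A|$ and $y=(x,a)$. Let $\Pi$ be the set of policies $\pi=(\pi_n(a|x))_{1\le n\le N}$. The initial pair has a fixed known law $\mu_0$. Under a policy $\pi$ and a kernel $q$, a trajectory $\omega=(y_0,\dots,y_N)$ has probability

$$
P^{\pi,q}(\omega)=\mu_0(y_0)\prod_{n=1}^N q_n(x_n|y_{n-1})\,\pi_n(a_n|x_n). \tag{1}
$$

Let $\mu_n^{\pi,q}$ be the law of $y_n$, and put $\|\mu-\mu'\|_1=\sum_n\|\mu_n-\mu_n'\|_1$. For an array $h=(h_n(y))_{0\le n\le N}$, write

$$
h(\omega)=\sum_{n=0}^N h_n(y_n),\qquad \langle h,\mu^{\pi,q}\rangle=\mathbb E_{\omega\sim P^{\pi,q}}[h(\omega)].
$$

We set $h_0=0$ when $h$ is defined only for $n\ge1$. Operations on arrays are entrywise.

In episode $t$, the learner plays $\pi^t$ and observes a trajectory $\omega^t=(y_n^t)_n$ drawn from $P^{\pi^t,p}$. It then sees the objective $F^t(\mu)=\sum_{n=1}^Nf_n^t(\mu_n)$, which may depend on the past. Each $f_n^t$ is convex and $L$-Lipschitz for $\|\cdot\|_1$. As in the original paper, $\nabla F^t$ denotes a subgradient with entries in $[-L,L]$. The regret against $\pi\in\Pi$ is

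$$
R_T(\pi)=\sum_{t=1}^T\big(F^t(\mu^{\pi^t,p})-F^t(\mu^{\pi,p})\big).
$$

We assume $T\ge3$, since otherwise $R_T(\pi)\le4LN$. Fix $\delta\in(0,1)$ and set

$$
C=\sqrt{2S\log(SANT/\delta)},\qquad \lambda=\log(3SANT/\delta),\qquad B=3LN^2C.
$$

Then $2S\le C^2\le 2S\lambda$.

**The algorithm.** Let $N_n^t(y)$ count the episodes $s<t$ with $y_n^s=y$. Let $\hat p^t_{n+1}(\cdot|y)$ be the empirical law of the states that followed these visits. Until the first visit, it keeps its uniform initial value. The bonus is

$$
b_n^t(y)=\frac{L(N-n)\,C}{\sqrt{\max\{1,N_n^t(y)\}}},\qquad 0\le n\le N. \tag{2}
$$

Bonus O-MD-CURL takes an initial policy $\pi^1$ and a learning rate $\tau>0$. After episode $t$ it forms

$$
\hat\mu^t=\mu^{\pi^t,\hat p^t},\qquad g^t=\nabla F^t(\hat\mu^t),\qquad z^t=g^t-b^t,\qquad \tilde\pi^t=\frac{t\pi^t+1/A}{t+1},
$$

and chooses

$$
\pi^{t+1}\in\operatorname*{arg\,min}_{\sigma\in\Pi}\ \big\langle\tau z^t+\log(\sigma/\tilde\pi^t),\ \mu^{\sigma,\hat p^{t+1}}\big\rangle. \tag{3}
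$$

The logarithmic term is the divergence $\Gamma$ of Moreno et al. (2025). The coordinate $n=0$ only adds a constant to the objective. The sign of $z^t$ is that of their Sec. 3.2 and of their proof; their pseudocode prints the opposite sign.

For every $\omega$ we have $|g^t(\omega)|\le LN$ and $0\le b^t(\omega)\le LN^2C$. Hence $z^t(\omega)$ ranges in an interval of length $B$.

### 2.2 Preliminary Results

We quote two classical inequalities (see Cesa-Bianchi and Lugosi, 2006, App. A).

- *Hoeffding's lemma.* If $X$ takes values in an interval of length $c$, then $\log\mathbb E e^{-\tau X}\le-\tau\mathbb EX+\tau^2c^2/8$.
- *Azuma–Hoeffding.* Let $X_1,\dots,X_k\in[0,c]$ be adapted to a filtration $(\mathcal F_i)$, and let $M=\sum_i(X_i-\mathbb E[X_i|\mathcal F_{i-1}])$. For $s>0$, each of the events $M>s$ and $M<-s$ has probability at most $e^{-2s^2/(kc^2)}$.

The first lemma concerns a single update in a single MDP.

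**Lemma 2.1.** *Let $q$ be a kernel, $\tilde\pi$ a policy with positive entries, and $z$ an array such that $z(\omega)$ ranges in an interval of length $B$. Let $\pi^+$ minimize $\sigma\mapsto\langle\tau z+\log(\sigma/\tilde\pi),\mu^{\sigma,q}\rangle$, and let $\tau v$ be the minimum. Then, for every $\pi\in\Pi$,*

$$
\langle z,\mu^{\tilde\pi,q}\rangle-\frac{\tau B^2}{8}\ \le\ v\ =\ \langle z,\mu^{\pi,q}\rangle+\frac1\tau\Big\langle\log\frac{\pi^+}{\tilde\pi},\mu^{\pi,q}\Big\rangle. \tag{4}
$$

**Learning the model.** The second lemma says that the bonus covers the model error. It combines the standard $L_1$ deviation bound (Weissman et al., 2003) with the simulation lemma (Kearns and Singh, 2002), as the original proof does. Both lemmas are proved in App. A.

**Lemma 2.2.** *With probability at least $1-2\delta$, for all $t\le T$, all $\sigma\in\Pi$ and both $q\in\{\hat p^t,\hat p^{t+1}\}$,*

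$$
L\|\mu^{\sigma,p}-\mu^{\sigma,q}\|_1\le\min\big\{\langle b^t,\mu^{\sigma,p}\rangle,\ \langle b^t,\mu^{\sigma,q}\rangle\big\}.
$$

We also need one counting bound. Let $k_n^t=N_n^{t+1}(y_n^t)\in\{1,\dots,t\}$ and $\varepsilon_t=\sum_{n=0}^{N-1}2/k_n^t$. Over the successive visits to a given pair at step $n$, the number $k_n^t$ takes the values $1,2,3,\dots$. Since $\sum_{k\le T}1/k\le\lambda$,

$$
D:=\sum_{t=1}^T\varepsilon_t\le2NSA\lambda. \tag{5}
$$

## 3. A Potential Argument for CURL

### 3.1 The difficulty in the previous approach

Fix a comparator $\pi$ and write

$$
\mu^t=\mu^{\pi^t,p},\qquad \nu^t=\mu^{\pi,\hat p^t},\qquad \beta_t=\langle b^t,\mu^t\rangle.
$$

On the event of Lem. 2.2, we have $L\|\mu^t-\hat\mu^t\|_1\le\beta_t$ and $L\|\nu^{t+1}-\mu^{\pi,p}\|_1\le\langle b^t,\nu^{t+1}\rangle$. Lipschitz continuity and convexity then give

$$
\begin{aligned}
F^t(\mu^t)-F^t(\mu^{\pi,p})
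&\le\beta_t+\langle g^t,\hat\mu^t-\mu^{\pi,p}\rangle\\
&\le\beta_t+\langle g^t,\hat\mu^t-\nu^{t+1}\rangle+\langle b^t,\nu^{t+1}\rangle\\
&=\beta_t+\langle z^t,\hat\mu^t-\nu^{t+1}\rangle+\langle b^t,\hat\mu^t\rangle.
\end{aligned}
$$

The entries of $b^t$ lie in $[0,LNC]$, so

$$
\langle b^t,\hat\mu^t\rangle\le\beta_t+LNC\|\hat\mu^t-\mu^t\|_1\le(1+NC)\beta_t.
$$

Summing over $t$ and using $2+NC\le3NC$, we obtain

$$
R_T(\pi)\le\underbrace{\sum_{t=1}^T\langle z^t,\hat\mu^t-\nu^{t+1}\rangle}_{R_T^{\rm update}}\ +\ 3NC\underbrace{\sum_{t=1}^T\beta_t}_{R_T^{\rm bonus}}. \tag{6}
$$

This is a condensed form of the bonus cancellation of Moreno et al. (2025). The difficulty lies in $R_T^{\rm update}$. In their analysis, consecutive Bregman divergences involve different constraint sets and fail to telescope. Moreover, strong convexity is available only within each set. Their App. C and Lems. A.3–A.6 repair these two problems.

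### 3.2 CURL with full-information feedback

We bound $R_T^{\rm update}$ by summing Eq. (4) directly. Two observations make this possible.

**The potential.** For $t\le T+1$, define

$$
\phi_n^t(x,a)=\log\big(1+tA\,\pi_n^t(a|x)\big)\in[0,\lambda].
$$

The definition of the smoothed policy reads $(t+1)A\tilde\pi^t=1+tA\pi^t$. Therefore

$$
\log\frac{\pi^{t+1}}{\tilde\pi^t}=\log\frac{(t+1)A\,\pi^{t+1}}{1+tA\,\pi^t}\le\phi^{t+1}-\phi^t. \tag{7}
$$

**Running averages.** At step $n$, episode $t$ changes only the row $\hat p^t_{n+1}(\cdot|y_n^t)$. It multiplies this row by $1-1/k_n^t$ and adds a point mass of weight $1/k_n^t$. Smoothing multiplies $\pi^t$ by $t/(t+1)\ge1-1/k_n^t$ and adds a positive term. Thus, entrywise,

$$
\hat p_{n+1}^{t+1}\ge(1-1/k_n^t)\,\hat p_{n+1}^t,\qquad \tilde\pi_{n+1}^t\ge(1-1/k_n^t)\,\pi_{n+1}^t.
$$

Insert these bounds in the product (1), and use $\prod_i(1-u_i)\ge1-\sum_iu_i$ for $u_i\in[0,1]$. This gives

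$$
P^{\tilde\pi^t,\hat p^{t+1}}\ge(1-\varepsilon_t)P^{\pi^t,\hat p^t},\qquad P^{\pi,\hat p^{t+1}}\ge(1-\varepsilon_t)P^{\pi,\hat p^t}. \tag{8}
$$

If two laws satisfy $P'\ge(1-\varepsilon)P$, their total variation distance $\sum_\omega(P(\omega)-P'(\omega))_+$ is at most $\varepsilon$. So within either pair in (8), the two expectations of a function $h(\omega)$ differ by at most $\varepsilon_t(\max h-\min h)$.

These observations give the first proposition below. The second follows from the counting bound (5). The proofs are in App. B.

**Proposition 3.1.** *For every $\tau>0$, every $\pi\in\Pi$ and every realization of the trajectories,*

$$
R_T^{\rm update}\le BD+\frac{\tau B^2T}{8}+\frac{N\lambda(1+D)}{\tau}.
$$

**Proposition 3.2.** *With probability at least $1-\delta$, we have $R_T^{\rm bonus}\le B\sqrt{SAT\lambda}$.*

Together with (6), they yield Thm. 3.2 of Moreno et al. (2025) in the following explicit form.

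**Theorem 3.3.** *Let each $f_n^t$ be convex and $L$-Lipschitz for $\|\cdot\|_1$, and let $\delta\in(0,1)$. Run Bonus O-MD-CURL from any initial policy with $\tau=\frac{\lambda}{LNC}\sqrt{SA/T}$. With probability at least $1-3\delta$, simultaneously for all $\pi\in\Pi$,*

$$
R_T(\pi)\le35\,LN^3|\mathcal X|^{3/2}\sqrt{|\mathcal A|T}\ \log^{3/2}\!\Big(\frac{3|\mathcal X||\mathcal A|NT}{\delta}\Big).
$$

The same rate holds for the value of $\tau$ chosen in the original proof (Rem. B.1).

## Impact Statement

This paper reproves a known guarantee for an existing algorithm and introduces no new application.

## A. Auxiliary results

### A.1 Proof of Lem. 2.1

Set $Q_N=z_N$. For $n=N,\dots,1$, define $V_n$ and $Q_{n-1}$ by

$$
e^{-\tau V_n(x)}=\sum_a\tilde\pi_n(a|x)e^{-\tau Q_n(x,a)},\qquad Q_{n-1}(y)=z_{n-1}(y)+\sum_xq_n(x|y)V_n(x).
$$

Then $\pi_n^\circ(a|x)=\tilde\pi_n(a|x)e^{\tau(V_n(x)-Q_n(x,a))}$ is a policy with positive entries. Put $v^\circ=\sum_y\mu_0(y)Q_0(y)$.

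**The equality.** Let $\sigma$ be any policy, and set $V_{N+1}=0$. Under $P^{\sigma,q}$, we have $\mathbb EQ_n=\mathbb Ez_n+\mathbb EV_{n+1}$ for $0\le n\le N$, where each function is evaluated along the trajectory. Summing over $n$ gives

$$
v^\circ=\langle z,\mu^{\sigma,q}\rangle+\sum_{n=1}^N\mathbb E[V_n-Q_n]=\langle z,\mu^{\sigma,q}\rangle+\frac1\tau\Big\langle\log\frac{\pi^\circ}{\tilde\pi},\mu^{\sigma,q}\Big\rangle. \tag{9}
$$

The objective at $\sigma$ therefore equals

$$
\tau v^\circ+\langle\log(\sigma/\pi^\circ),\mu^{\sigma,q}\rangle=\tau v^\circ+\mathrm{KL}(P^{\sigma,q}\,\|\,P^{\pi^\circ,q}).
$$

Hence $v=v^\circ$, and any minimizer $\pi^+$ has the same trajectory law as $\pi^\circ$. Since $\pi^\circ$ is positive, the two policies agree at every $(n,x)$ that some policy reaches under $q$. So (9) with $\sigma=\pi$ is the equality in (4).

**The inequality.** By Jensen's inequality, $e^{-\tau v}\le\sum_y\mu_0(y)e^{-\tau Q_0(y)}$ and

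$$
e^{-\tau Q_{n-1}(y)}\le e^{-\tau z_{n-1}(y)}\sum_{x,a}q_n(x|y)\,\tilde\pi_n(a|x)\,e^{-\tau Q_n(x,a)}.
$$

Chain these bounds for $n=1,\dots,N$ and apply Hoeffding's lemma:

$$
e^{-\tau v}\le\mathbb E_{\omega\sim P^{\tilde\pi,q}}\big[e^{-\tau z(\omega)}\big]\le\exp\big(-\tau\langle z,\mu^{\tilde\pi,q}\rangle+\tau^2B^2/8\big).\qquad\square
$$

### A.2 Proof of Lem. 2.2

**Concentration.** For each $n<N$ and each $y$, realize the states that follow the successive visits to $y$ at step $n$ as an i.i.d. sequence with law $\rho=p_{n+1}(\cdot|y)$, drawn in advance. Let $\rho_k$ be the empirical law of its first $k$ terms. Then $\|\rho_k-\rho\|_1=2\max_{U\subseteq\mathcal X}(\rho_k(U)-\rho(U))$. Azuma–Hoeffding and a union bound over $U$ give

$$
\mathbb P\big(\|\rho_k-\rho\|_1>C/\sqrt k\big)\le2^Se^{-C^2/2}=\Big(\frac{2\delta}{SANT}\Big)^S\le\frac{2\delta}{SANT}.
$$

An unvisited row has error at most $C$, because $C\ge2$ when $S\ge2$ and the error is zero when $S=1$. Take a union bound over $n$, $y$ and $k\le T$, and recall that the counts are nondecreasing in $t$. With probability at least $1-2\delta$,

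$$
L(N-n)\,\|q_{n+1}(\cdot|y)-p_{n+1}(\cdot|y)\|_1\le b_n^t(y) \tag{10}
$$

for all $t\le T$, all $n<N$, all $y$ and both $q\in\{\hat p^t,\hat p^{t+1}\}$.

**Propagation.** Let $(r,r')$ be either $(p,q)$ or $(q,p)$, and put $\mu=\mu^{\sigma,r}$ and $\mu'=\mu^{\sigma,r'}$. We have

$$
(\mu_{n+1}-\mu'_{n+1})(x,a)=\sigma_{n+1}(a|x)\sum_y\Big[\mu_n(y)\,(r_{n+1}-r'_{n+1})(x|y)+(\mu_n-\mu_n')(y)\,r'_{n+1}(x|y)\Big].
$$

Taking absolute values and summing over $(x,a)$ yields

$$
\|\mu_{n+1}-\mu'_{n+1}\|_1\le\sum_y\mu_n(y)\|q_{n+1}(\cdot|y)-p_{n+1}(\cdot|y)\|_1+\|\mu_n-\mu_n'\|_1.
$$

Unroll this from $\mu_0=\mu_0'$. The error made at step $n$ enters $N-n$ of the terms of $\|\mu-\mu'\|_1$. By (10), $L\|\mu-\mu'\|_1\le\langle b^t,\mu\rangle$. The two choices of $(r,r')$ give the two bounds. $\square$

## B. Proofs of the main results

### B.1 Proof of Prop. 3.1

The function $z^t(\omega)$ ranges in an interval of length $B$, and $\phi^t(\omega)\in[0,N\lambda]$. Hence

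$$
\begin{aligned}
\langle z^t,\hat\mu^t-\nu^{t+1}\rangle
&\le B\varepsilon_t+\langle z^t,\mu^{\tilde\pi^t,\hat p^{t+1}}-\nu^{t+1}\rangle &&\text{by (8)}\\
&\le B\varepsilon_t+\frac{\tau B^2}{8}+\frac{\langle\phi^{t+1}-\phi^t,\nu^{t+1}\rangle}{\tau} &&\text{by (4) and (7)}\\
&\le B\varepsilon_t+\frac{\tau B^2}{8}+\frac{\langle\phi^{t+1},\nu^{t+1}\rangle-\langle\phi^t,\nu^t\rangle+N\lambda\varepsilon_t}{\tau} &&\text{by (8).}
\end{aligned}
$$

Sum over $t$. The terms $\langle\phi^t,\nu^t\rangle$ telescope and lie in $[0,N\lambda]$, which gives the claim. $\square$

### B.2 Proof of Prop. 3.2

We have $\max\{1,N_n^t(y_n^t)\}=\max\{1,k_n^t-1\}\ge k_n^t/2$. By (2), Cauchy–Schwarz and (5),

$$
\sum_{t=1}^Tb^t(\omega^t)\le LNC\sum_{t=1}^T\sum_{n=0}^{N-1}\sqrt{2/k_n^t}\le LNC\sqrt{NTD}\le LN^2C\sqrt{2SAT\lambda}.
$$

Both $b^t$ and $\pi^t$ are determined before episode $t$. So the variable $b^t(\omega^t)\in[0,LN^2C]$ has conditional mean $\beta_t$ given the past. By Azuma–Hoeffding, with probability at least $1-e^{-\lambda}\ge1-\delta$,

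$$
\sum_{t=1}^T\beta_t\le\sum_{t=1}^Tb^t(\omega^t)+LN^2C\sqrt{T\lambda/2}\le B\sqrt{SAT\lambda}.\qquad\square
$$

### B.3 Proof of Thm. 3.3 (Main result)

Since $\varepsilon_t\le2N$, Eq. (5) gives

$$
D\le2N\min\{T,SA\lambda\}\le2N\lambda\sqrt{SAT},\qquad 1+D\le3NSA\lambda.
$$

The learning rate equals $\tau=(3N\lambda/B)\sqrt{SA/T}$, so Prop. 3.1 yields

$$
R_T^{\rm update}\le\big(2+\tfrac38+1\big)BN\lambda\sqrt{SAT}\le4BN\lambda\sqrt{SAT}.
$$

The events of Lem. 2.2 and Prop. 3.2 do not depend on $\pi$, and they hold together with probability at least $1-3\delta$. On their intersection, Eq. (6) and $C^2\le2S\lambda$ give

$$
R_T(\pi)\le LN^3\sqrt{SAT}\,\big(12C\lambda+9C^2\sqrt\lambda\big)\le(12\sqrt2+18)\,LN^3S^{3/2}\sqrt{AT}\,\lambda^{3/2}.
$$

Finally, $12\sqrt2+18<35$. $\square$

**Remark B.1 (The original tuning).** Assume $A\ge2$, since otherwise the regret is zero. Moreno et al. (2025) take $\tau=B^{-1}\sqrt{NS(A+N)/T}$ up to constants and logarithms. A small refinement covers this value too.

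In the second inequality of (8), the factor $1-1/k_n^t$ is needed only for trajectories with $y_n=y_n^t$. These have probability at most $\pi_n(a_n^t|x_n^t)$, where $\pi_0(a|x)$ stands for $\mu_0(x,a)$. The total variation distances between $P^{\pi,\hat p^t}$ and $P^{\pi,\hat p^{t+1}}$ therefore sum to at most

$$
\sum_{t=1}^T\sum_{n=0}^{N-1}\frac{\pi_n(a_n^t|x_n^t)}{k_n^t}\le\lambda\sum_{n=0}^{N-1}\sum_{x,a}\pi_n(a|x)\le NS\lambda.
$$

The last term of Prop. 3.1 then improves to $N\lambda(1+NS\lambda)/\tau$. With their $\tau$, all three terms are $\tilde O(BN\sqrt{SAT})$, and the proof concludes as above.
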